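\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Djoint}{D_{\mathrm{J}}}
\newcommand{\Dsep}{D_{\mathrm{S}}}
\newcommand{\Dsh}{D_{\mathrm{Sh}}}
\allowdisplaybreaks

\begin{document}
\title{Converses to the Source-Channel Separation Theorem for Distortion-Perception Coding on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a block-level perception constraint, separate source and channel coding is known to be optimal when common randomness is unlimited, and to fail in certain examples when there is none. We show that failure is the rule. We consider a finite memoryless source $S$, a distortion measure that vanishes exactly on the diagonal, a discrete memoryless channel of capacity $C>0$ used $\kappa$ times per source symbol, and common randomness of rate $R_c$. Under perfect realism and a symmetric distortion measure, separation is optimal if and only if $\kappa C+R_c\geq H(S)$ or the channel is equivalent to a noiseless one. For channels with positive transition probabilities, we prove a result that needs no symmetry and holds for every sub-decomposable perception measure: any separate system whose decoder generates entropy at a positive rate is strictly outperformed by joint coding. For these channels we deduce necessary and sufficient conditions for separation under perfect realism, under the Kullback--Leibler measure, and, when $R_c=0$, under the Wasserstein measure induced by the distortion.
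\end{abstract}

\section{Introduction}

Shannon's separation theorem \cite{shannon} justifies the use of bits as the interface between compression and transmission. Generative compression adds a requirement that the theorem does not cover, namely that the reconstruction be distributed approximately like the source \cite{blau}. When this perception requirement is imposed on whole blocks, the best compression performance depends on how much randomness the two terminals share \cite{saldi,wagner,chen}; see \cite{overview,hamdi} for recent surveys.

Tian, Chen, and Narayanan \cite{tcn} asked whether the bit interface remains optimal under a perception constraint. Under regularity conditions, they showed that it does for per-symbol measures, and also for block-level (strong-sense) measures if common randomness is unlimited. A secure version of the latter result was given in \cite{ahlgren}. For block-level measures without common randomness, they pointed to a counterexample of Qu \emph{et al.} \cite{qu}: a uniform bit sent uncoded over a binary symmetric channel.

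In that example the channel noise happens to be exactly the randomness that the decoder has to generate. One might therefore expect separation to survive when the source and the channel are poorly matched. There is some evidence for this. The hybrid scheme of \cite{qu} improves on separation for further binary and Gaussian pairs, but for a Bernoulli$(1/4)$ source the family of schemes optimized there coincides numerically with separation at all crossover probabilities below about $0.148$. Since the joint coding region is unknown, the matter cannot be decided by comparing two formulas.

In this work we show that no matching is needed. All alphabets are finite, the distortion vanishes exactly on the diagonal, and the capacity is positive. Our results are as follows.
\begin{itemize}
\item For every sub-decomposable perception measure, and for a class of channels that includes all those with positive transition probabilities, a separate system whose decoder generates entropy at a positive rate is never optimal (Theorem~\ref{thm:general}). For these channels we obtain exact criteria for separation in three standard settings (Corollary~\ref{cor:criteria}).
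\item For perfect realism and a symmetric distortion measure, we settle the question for all discrete memoryless channels, including erasure channels. Separation is optimal if and only if the channel is essentially noiseless or $\kappa C+R_c\geq H(S)$, where $\kappa C$ is the capacity per source symbol and $R_c$ is the common randomness rate (Theorem~\ref{thm:realism}).
\item For a binary source with Hamming distortion, perfect realism, $R_c=0$, and $\kappa\log 2<H(S)$, the distortion lost by separation on a binary symmetric channel with crossover probability $p\to0$ is $p^{1+o(1)}$ (Theorem~\ref{thm:size}).
\end{itemize}
The quantity $H(S)-\kappa C$ is familiar from source coding as the rate beyond which common randomness stops helping \cite{wagner,hamdi}. What is new is that separation fails at every smaller rate, on every channel that is not essentially noiseless.

The idea behind Theorem~\ref{thm:general} is to describe the source and the reconstruction, given the compressed message, by Gaussian seeds. In a separate system the two seeds are independent. We let the encoder alter a channel symbol whenever a coordinate of its seed exceeds a high threshold $z$, and let the decoder draw its own seed from what looks like channel noise. The loss in digital rate is proportional to the Gaussian tail at $z$, whereas the correlation between the seeds is proportional to the Gaussian density at $z$. The second exceeds the first by an unbounded factor. As in \cite{tcn}, no single-letter characterization is available, so the main task is to convert this correlation into a gain that is uniform in the blocklength.

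Several ingredients come from earlier work. The outer code is the hybrid code of \cite{minero}, as adapted to an output constraint in \cite{qu}. Signaling with rare symbols is classical \cite{verdu}, and Gaussian extremes have been used for compression \cite{no} and for correlation estimation \cite{hadar}. Averaging independent copies to isolate linear correlation goes back to \cite{witsenhausen}. Failures of separation in the related problem of strong coordination were studied in \cite{cervia,obead}.

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:general} and~\ref{sec:realism} state the results for general perception measures and for perfect realism. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. Two standard propositions are proved in the appendix.

\section{Preliminaries and Problem Definitions}
\label{sec:prelim}

\subsection{Notation and Preliminaries}

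Logarithms are natural. The source is memoryless with law $P_S$ on a finite alphabet $\cS$, where $|\cS|\geq2$ and $p_{\min}\triangleq\min_aP_S(a)>0$. The distortion measure $\delta:\cS\times\cS\to[0,1]$ satisfies $\delta(a,b)=0$ if and only if $a=b$; the upper bound $1$ is only a normalization. Shannon's distortion-rate function is denoted by $\Dsh(\cdot)$.

The perception measures $d_n$ map pairs of laws on $\cS^n$ to $[0,\infty]$ and satisfy $d_n(\mu,\mu)=0$. They are assumed to be \emph{sub-decomposable} in the sense of \cite{tcn}:
\begin{align}
d_{n+n'}(\mu\otimes\mu',\nu\otimes\nu')\leq d_n(\mu,\nu)+d_{n'}(\mu',\nu').
\end{align}
Neither continuity nor convexity is required. The \emph{distortion} of a pair $(S^n,\hat S^n)$ is $\frac1n\sum_t\E\delta(S_t,\hat S_t)$, and its \emph{perception} is $\frac1nd_n(P_{S^n},P_{\hat S^n})$. \emph{Perfect realism} is the case where $d_n(\mu,\nu)=\infty$ for all $\mu\neq\nu$.

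The channel $P_{Y|X}$ has finite alphabets, rows $\omega_x\triangleq P_{Y|X}(\cdot|x)$, and capacity $C>0$. We fix a mismatch factor $\kappa>0$ and a common randomness rate $R_c\in[0,\infty)$, and put
\begin{align}
R\triangleq\kappa C,\qquad R'\triangleq\kappa C+R_c .
\end{align}
All of the above is assumed throughout. The next assumption is used only where stated.

\begin{assumption}
\label{as:dominated}
There are a capacity-achieving input law $P^*$ and inputs $x_0,x_1$ such that $P^*(x_0)>0$, $\omega_{x_1}\neq\omega_{x_0}$, and the support of $\omega_{x_1}$ is contained in that of $\omega_{x_0}$.
\end{assumption}

It holds for every channel with positive transition probabilities and for the Z-channel. It fails for the binary erasure channel.

\subsection{Joint and Separate Coding}

In both definitions below, the common randomness $U$ is finite-valued, independent of $S^n$, and satisfies $H(U)\leq nR_c$. Private randomness is free.

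\begin{definition}
A joint code consists of kernels $P_{X^m|S^n,U}$ and $P_{\hat S^n|Y^m,U}$ with $m\leq\kappa n$. Let $\mathcal J$ be the closure of the set of pairs $(D,P)$ such that some joint code has distortion at most $D$ and perception at most $P$. Let $\Djoint(P)\triangleq\min\{D:(D,P)\in\mathcal J\}$.
\end{definition}

\begin{definition}
A source code consists of kernels $P_{M|S^n,U}$ and $P_{\hat S^n|M,U}$ with $M$ finite-valued, and its rate is $\frac1nH(M|U)$. A separate system at level $P$ is a sequence of source codes with rates at most $R+o(1)$, perceptions at most $P+o(1)$, and convergent distortions. The limit is the distortion of the system, and its least possible value is $\Dsep(P)$. Separation is optimal at $P$ if $\Dsep(P)=\Djoint(P)$.
\end{definition}

A good code of one length yields good codes of all large lengths by concatenation and padding \cite[Appendix]{tcn}. Thus for $R_c=0$ these functions are the lower boundaries of the regions $\hat{\mathcal J}$ and $\hat{\mathcal J}'$ of \cite{tcn}.

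\subsection{Two Basic Propositions}

The first proposition is the hybrid coding bound of \cite[Theorem 2]{qu}, stated for blocks and with common randomness.

\begin{prop}
\label{prop:hybrid}
Let $m\leq\kappa n$, let $Z$ be finite-valued, and consider a law $P_{S^n}P_{Z,X^m|S^n}P_{Y|X}^{\otimes m}P_{\hat S^n|Z,Y^m}$ such that
\begin{align}
I(S^n;Z)<I(Z;Y^m),\qquad I(\hat S^n;Z)<I(Z;Y^m)+nR_c.\label{eq:hybrid}
\end{align}
Then the distortion and the perception of $(S^n,\hat S^n)$ form a pair in $\mathcal J$.
\end{prop}

A \emph{chain} is a Markov chain $S^n\leftrightarrow W\leftrightarrow\hat S^n$ with $W$ finite-valued and $n$ arbitrary. Consider the tuples $(r_1,r_2,D,P)$ for which some chain has $I(S^n;W)\leq nr_1$, $I(\hat S^n;W)\leq nr_2$, distortion at most $D$, and perception at most $P$. Let $F(r_1,r_2,P)$ be the least $D$ in the closure of this set. The function $F$ is nonincreasing, and it is convex because chains can be concatenated. A rate constraint of $\log|\cS|$ or more is void, and we then write the argument as $\infty$. The choices $W=\hat S^n$ and $W=S^n$, together with data processing, show that
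\begin{align}
F(r,\infty,P)=F(\infty,r,P),\qquad F(\infty,\infty,P)=0.\label{eq:swap}
\end{align}
Indeed, both sides of the first identity correspond to the single rate constraint $I(S^n;\hat S^n)\leq nr$. Put $D_\infty(P)\triangleq F(R,\infty,P)$.

\begin{prop}
\label{prop:F}
$D_\infty(P)\leq\Djoint(P)\leq\Dsep(P)=F(R,R',P)$.
\end{prop}

For $R_c\geq\log|\cS|$ these quantities coincide, in agreement with \cite{tcn}. Hence $D_\infty$ is the optimal distortion with unlimited common randomness.

We shall lower the rates of a chain by \emph{$\tau$-blanking}: with probability $\tau$, independently of everything else, replace $W$ by a new symbol and redraw $\hat S^n$ independently from $P_{\hat S^n}$. This multiplies both mutual informations by $1-\tau$, preserves $P_{\hat S^n}$, and adds at most $\tau$ to the distortion.

\section{Coding under a General Perception Requirement}
\label{sec:general}

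\subsection{Failure of Separation: Generative Decoders}

\begin{definition}
A separate system is generative if $\limsup\frac1nH(\hat S^n|M,U)>0$.
\end{definition}

\begin{theorem}
\label{thm:general}
Under Assumption~\ref{as:dominated}, every generative separate system at level $P$ has distortion strictly greater than $\Djoint(P)$.
\end{theorem}

Since $H(M,U)\leq nR'+o(n)$, separation fails on such channels whenever the perception constraint forces the entropy rate of the reconstruction above $\kappa C+R_c$. The joint code constructed in the proof reproduces the output law of the separate code exactly, which is why so little is required of $d_n$.

\subsection{Exact Criteria for Separation}

\begin{corollary}
\label{cor:criteria}
Under Assumption~\ref{as:dominated}, the following statements hold.
\begin{enumerate}
\item[(a)] For perfect realism, separation is optimal if and only if $\kappa C+R_c\geq H(S)$.
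\item[(b)] For $d_n(\mu,\nu)=\KL(\nu\|\mu)$, separation is optimal at $P$ if and only if $\Dsep(P)=D_\infty(P)$.
\item[(c)] Let $R_c=0$, and let $d_n(\mu,\nu)$ be the minimum of $\sum_t\E\delta(\tilde S_t,\hat S_t)$ over couplings of $\tilde S^n\sim\mu$ and $\hat S^n\sim\nu$. Then separation is optimal at $P$ if and only if $P\geq\Dsh(\kappa C)$.
\end{enumerate}
\end{corollary}

In each case separation is optimal only when more common randomness would be of no use. In case (c), it is optimal only when an ordinary rate-distortion code already meets the perception constraint.

\section{Coding under the Perfect Realism Requirement}
\label{sec:realism}

\subsection{A Criterion for All Channels}

Under perfect realism the level $P$ plays no role, and we omit it.

\begin{definition}
A channel is essentially noiseless if some of its rows have pairwise disjoint supports and every row is a mixture of those rows.
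\end{definition}

Such a channel and a noiseless channel of the same capacity can simulate each other, use by use, with private randomness alone.

\begin{theorem}
\label{thm:realism}
Assume perfect realism and $\delta(a,b)=\delta(b,a)$ for all $a,b$. Separation is optimal if and only if $\kappa C+R_c\geq H(S)$ or the channel is essentially noiseless.
\end{theorem}

For example, take Hamming distortion and $R_c=0$. Separation fails on every binary symmetric or binary erasure channel with $0<C<\log2$, unless the source can be sent losslessly. For the Bernoulli$(1/4)$ source at $\kappa=1$, it fails at all crossover probabilities between about $0.029$ and $1/2$. The threshold $0.148$ observed in \cite{qu} is therefore a feature of the particular schemes evaluated there.

\subsection{The Size of the Loss}

The gains produced by the proofs of Theorems~\ref{thm:general} and~\ref{thm:realism} can be very small. In the binary case we can determine their order as the channel becomes clean.

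\begin{theorem}
\label{thm:size}
Consider a binary source with Hamming distortion, perfect realism, $R_c=0$, and a fixed $\kappa$ with $\kappa\log2<H(S)$. On the binary symmetric channel with crossover probability $p$,
\begin{align}
\Dsep-\Djoint=p^{1+o(1)}\qquad\text{as }p\to0 .
\end{align}
\end{theorem}

Making the channel noiseless would lower $\Dsep$ by $\Theta(p\log(1/p))$. The cost of separation thus has the same exponent as the cost of the noise itself.

\section{Proofs of Main Theorems}
\label{sec:proofs}

We use three elementary facts. First, if $\phi$ is convex and $\phi(r')<\phi(r)$ for some $r'>r$, then there is $\alpha>0$ with
\begin{align}
\phi(r-x)\geq\phi(r)+\alpha x\qquad\text{for all admissible }x\geq0.\label{eq:slope}
\end{align}
Second, let $0<\epsilon<1/2$, let $\mu$ be a law on $\cS$, and let $\mu_\epsilon=(1-\epsilon)\mu+\epsilon P_S$. Gibbs' inequality gives $H(\mu_\epsilon)\geq(1-\epsilon)H(\mu)-\epsilon\sum_aP_S(a)\log\mu_\epsilon(a)$, and hence
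\begin{align}
H(\mu_\epsilon)-H(\mu)\geq\epsilon\Big(p_{\min}\log\frac1{2\epsilon}\cdot\ind\{\min_a\mu(a)<\epsilon\}-\log|\cS|\Big).\label{eq:noise}
\end{align}
We call the corresponding operation on sequences \emph{$\epsilon$-resampling}: each letter is independently replaced, with probability $\epsilon$, by a fresh sample of $P_S$. Third, let $P^*$ achieve capacity with $P^*(x_0)>0$, and move mass $s\leq P^*(x_0)$ from $x_0$ to another input. Mutual information is concave and nonnegative as a function of $s$, so the new input law satisfies
\begin{align}
I(X;Y)\geq C-Ks,\qquad K\triangleq C/P^*(x_0).\label{eq:move}
\end{align}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Suppose that a generative separate system has distortion $D\leq\Djoint(P)$. By Proposition~\ref{prop:F}, $D=\Djoint(P)=F(R,R',P)$. Put $W=(M,U)$. Then $S^n\leftrightarrow W\leftrightarrow\hat S^n$ is a chain with
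\begin{align}
I(S^n;W)\leq nR+o(n),\qquad I(\hat S^n;W)\leq nR'+o(n).
\end{align}
After passing to a subsequence and concatenating independent copies of each code, we may assume that $n\to\infty$ and that, for some $\eta>0$,
\begin{align}
H(\hat S^n|W)\geq\eta n.\label{eq:generative}
\end{align}
Since $H(\hat S^n|W)=H(\hat S^n|W,S^n)\leq H(\hat S^n|S^n)$, Fano's inequality shows that $D>0$. No constant below depends on $n$.

\emph{Step 1: Most source letters remain uncertain given $W$.}
There is $\alpha>0$ such that
\begin{align}
F(R-x,R',P)\geq D+\alpha x,\qquad0\leq x\leq R.\label{eq:alpha}
\end{align}
If $F(\infty,R',P)<D$, this is \eqref{eq:slope}. Otherwise \eqref{eq:swap} gives $D=F(\infty,R',P)\leq F(R,\infty,P)\leq D$. Then \eqref{eq:slope} applies to $F(\cdot,\infty,P)$, because $D>0=F(\infty,\infty,P)$, and this function is a lower bound on $F(\cdot,R',P)$.

Let $\tilde S^n$ be an $\epsilon$-resampling of $S^n$. It has the source law, and $\tilde S^n\leftrightarrow W\leftrightarrow\hat S^n$ is a chain with distortion at most $D+\epsilon+o(1)$. Thus \eqref{eq:alpha} implies
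\begin{align}
\limsup\frac1n\big[H(\tilde S^n|W)-H(S^n|W)\big]\leq\epsilon/\alpha.
\end{align}
Let $\mu_t$ be the conditional law of $S_t$ given $(W,S^{t-1})$. We have $H(S^n|W)=\sum_t\E H(\mu_t)$ and
\begin{align}
H(\tilde S^n|W)\geq\sum_tH(\tilde S_t|W,S^{t-1},\tilde S^{t-1})=\sum_t\E H\big((1-\epsilon)\mu_t+\epsilon P_S\big).
\end{align}
By \eqref{eq:noise},
\begin{align}
\limsup\frac1n\sum_t\Pr\{\min_a\mu_t(a)<\epsilon\}\leq\frac{1/\alpha+\log|\cS|}{p_{\min}\log(1/2\epsilon)},\label{eq:soft}
\end{align}
and the right side vanishes as $\epsilon\to0$.

\emph{Step 2: Gaussian seeds.}
Fix a letter $0\in\cS$ and let $\ell=n(|\cS|-1)$. Define $\xi,\zeta\in[-1,1]^\ell$, with coordinates $(t,a)$, $a\neq0$, in lexicographic order, by
\begin{align}
\xi_{t,a}=\ind\{S_t=a\},\qquad\zeta_{t,a}=\delta(0,\hat S_t)-\delta(a,\hat S_t).
\end{align}
Then
\begin{align}
\sum_t\delta(S_t,\hat S_t)=\sum_t\delta(0,\hat S_t)-\langle\xi,\zeta\rangle.\label{eq:bilinear}
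\end{align}
Clearly $\xi$ determines $S^n$. Also $\zeta$ determines $\hat S^n$: for $b\neq b'$, the function $\delta(\cdot,b)-\delta(\cdot,b')$ is negative at $b$ and positive at $b'$, so it is not constant.

Let $G$ be standard normal in $\mathbb R^\ell$. For each $w$, generate the conditional law of $\xi$ given $W=w$ one coordinate at a time \cite{rosenblatt}. Coordinate $j$ is the nondecreasing function of $G_j$ that has the correct conditional law given the earlier coordinates. Call the result $f_w(G)$, and define $\hat f_w(G)$ in the same way for $\zeta$. The matrices
\begin{align}
A_w=\E[f_w(G)G^{\mathsf T}],\qquad\hat A_w=\E[\hat f_w(G)G^{\mathsf T}]
\end{align}
are lower triangular, and by Bessel's inequality their squared Frobenius norms are at most $\ell$. We claim that, for some $c_0>0$ and all large $n$,
\begin{align}
\E\|A_W^{\mathsf T}\hat A_W\|_*\geq c_0\ell,\label{eq:nuclear}
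\end{align}
where $\|\cdot\|_*$ is the sum of the singular values.

For a law $\nu$ on a fixed finite subset of $[-1,1]$, let $\Gamma(\nu)\in[0,1]$ be the covariance of the monotone coupling of $\nu$ with a standard normal variable. The function $\Gamma$ is continuous and vanishes only at point masses. The $j$th diagonal entry of $\hat A_w$ is $\E[\Gamma(\nu_j)|W=w]$, where $\nu_j$ is the conditional law of $\zeta_j$ given $(W,\zeta^{j-1})$. The same holds for $A_w$ and $\xi$.

By \eqref{eq:generative}, $\sum_j\E H(\nu_j)\geq\eta n$. By compactness, $\Gamma$ is bounded away from zero on the laws of entropy at least $\eta/(2|\cS|)$. Hence $\E\tr\hat A_W\geq8\lambda\ell$ for some $\lambda>0$. Consequently $\hat A_W$ has, in expectation, at least $4\lambda\ell$ diagonal entries that are at least $4\lambda$.

Now choose $\epsilon$ so that the right side of \eqref{eq:soft} is less than $\lambda/2$. Suppose that $\min_a\mu_t(a)\geq\epsilon$. With conditional probability at least $\epsilon$, the indicators of position $t$ that precede $\xi_{t,a}$ all vanish. Given this, each value of $\xi_{t,a}$ has probability at least $\epsilon$. So each diagonal entry of $A_w$ belonging to position $t$ is at least $c_\epsilon\Pr\{\min_a\mu_t(a)\geq\epsilon\,|\,W=w\}$, for some $c_\epsilon>0$. By Markov's inequality, the expected number of diagonal entries of $A_W$ below $c_\epsilon/2$ is at most $\lambda\ell$ for large $n$.

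Let $a_0=\min\{4\lambda,c_\epsilon/2,1\}$ and $s_0=(a_0/\sqrt e)^{1/\lambda}$. Suppose a triangular $\ell\times\ell$ matrix has squared Frobenius norm at most $\ell$ and has $k$ diagonal entries that are at least $a_0$. Then it has at least $k-\lambda\ell$ singular values that are at least $s_0$. To see this, consider the principal submatrix on those $k$ indices. Its singular values are dominated by those of the whole matrix, and its determinant is at least $a_0^\ell$. If more than $\lambda\ell$ of its singular values were below $s_0$, then bounding the others by $s\leq e^{s^2/2}$ would make the determinant less than $s_0^{\lambda\ell}e^{\ell/2}=a_0^\ell$.

Let $k_w$ and $\hat k_w$ count the singular values of $A_w$ and $\hat A_w$ that are at least $s_0$. We have shown that $\E k_W\geq(1-2\lambda)\ell$ and $\E\hat k_W\geq3\lambda\ell$. Intersecting the corresponding subspaces shows that $A_w^{\mathsf T}\hat A_w$ has at least $k_w+\hat k_w-\ell$ singular values that are at least $s_0^2$. This proves \eqref{eq:nuclear} with $c_0=\lambda s_0^2$.

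Finally, choose an orthogonal matrix $O_w$ with $\tr(A_w^{\mathsf T}\hat A_wO_w)=\|A_w^{\mathsf T}\hat A_w\|_*$, and put $g_w(x)=\hat f_w(O_wx)$. Then $g_w(G)$ has the conditional law of $\zeta$ given $W=w$, and $\E[g_w(G)G^{\mathsf T}]=\hat A_wO_w$.

\emph{Step 3: Correlating two normal variables through the channel.}
Let $P^*,x_0,x_1$ be as in Assumption~\ref{as:dominated}, and let $\varphi$ be the standard normal density. Let $V\sim P^*$ and a scalar $G\sim\varphi$ be independent. Fix $z>0$ and put $\theta=\Pr\{G>z\}$. Transmit $X=x_1$ if $V=x_0$ and $G>z$, and transmit $X=V$ otherwise. Using $\omega_{x_0}$ as a reference output law gives $I(X;Y|V)\leq\theta\,\KL(\omega_{x_1}\|\omega_{x_0})$. Together with \eqref{eq:move}, this yields
\begin{align}
I(V;Y)=I(X;Y)-I(X;Y|V)\geq C-K'\theta,\qquad K'\triangleq C+\KL(\omega_{x_1}\|\omega_{x_0})<\infty.\label{eq:price}
\end{align}
Let $\mathcal E=\{y:\omega_{x_1}(y)>\omega_{x_0}(y)\}$ and $\psi(y)=\ind\{y\in\mathcal E\}-\Pr\{Y\in\mathcal E|V=x_0\}$. Given $(V,Y)$, draw $\hat G$ from the density $\varphi(x)(1+\psi(Y)\operatorname{sgn}x)$ if $V=x_0$, and from $\varphi$ otherwise. Then $\hat G$ is standard normal and independent of $V$. Moreover,
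\begin{align}
\gamma\triangleq\E[G\hat G]=P^*(x_0)\sqrt{2/\pi}\,\big(\omega_{x_1}(\mathcal E)-\omega_{x_0}(\mathcal E)\big)\varphi(z)>0.
\end{align}
Since $\theta\leq\varphi(z)/z$,
\begin{align}
\gamma/\theta\to\infty\qquad\text{as }z\to\infty.\label{eq:ratio}
\end{align}

\emph{Step 4: The joint code.}
Let $N$ be a large integer, $m=\lfloor\kappa nN\rfloor$, and
\begin{align}
\tau=\frac{2|\cS|K'\theta}{NR}.\label{eq:tau}
\end{align}
We take $N$ large enough that $m\geq\ell$ and $\tau\leq1/2$. Apply $\tau$-blanking to the chain, and define $f_w$ and $g_w$ for the new symbol as in Step~2. The bound \eqref{eq:nuclear} remains valid with $c_0/2$ in place of $c_0$.

Take $N$ independent copies of the blanked pair $(S^n,W)$. Represent copy $i$ as $\xi^{(i)}=f_{W^{(i)}}(G^{(i)})$, where $G^{(i)}$ is standard normal and independent of $W^{(i)}$. Let $G=N^{-1/2}\sum_iG^{(i)}$, let $V^m$ be i.i.d.\ $P^*$ and independent of these variables, and set
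\begin{align}
Z=(W^{(1)},\ldots,W^{(N)},V^m).
\end{align}
For $j\leq\ell$, apply Step~3 to $(V_j,G_j)$ to obtain $X_j$, $Y_j$, and $\hat G_j$. For $j>\ell$, put $X_j=V_j$. Next draw $\hat G^{(1)},\ldots,\hat G^{(N)}$ from the law of $N$ independent standard normal vectors conditioned on $N^{-1/2}\sum_i\hat G^{(i)}=\hat G$. The $i$th reconstruction block is the one determined by $\zeta^{(i)}=g_{W^{(i)}}(\hat G^{(i)})$. The normal variables serve only as private randomization, so the resulting law has the form required in Proposition~\ref{prop:hybrid}.

Given $Z$, the vector $\hat G$ is standard normal. Hence, given $Z$, the reconstruction blocks are independent and have the conditional laws prescribed by the blanked chain. The output law is therefore exactly $P_{\hat S^n}^{\otimes N}$, and the perception is at most $P+o(1)$. Furthermore,
\begin{align}
I(S^{nN};Z)&\leq nN(1-\tau)(R+o(1)),\\
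I(\hat S^{nN};Z)&\leq nN(1-\tau)(R'+o(1)),\\
I(Z;Y^m)&\geq I(V^m;Y^m)\geq nNR-C-\ell K'\theta.
\end{align}
The last line uses \eqref{eq:price} and the independence of the pairs $(V_j,Y_j)$. By \eqref{eq:tau}, the conditions \eqref{eq:hybrid} hold for large $n$.

It remains to evaluate the distortion. Condition on $W^{(i)}=w$. The vectors $G^{(i)}$ and $G$ have correlation $N^{-1/2}$ in each coordinate. Conditioning on $G$ thus multiplies the Hermite component of degree $k$ by $N^{-k/2}$, and
\begin{align}
\E[\xi^{(i)}|G]=\E f_w+N^{-1/2}A_wG+r,\qquad
\E[\zeta^{(i)}|\hat G]=\E g_w+N^{-1/2}\hat A_wO_w\hat G+\hat r,
\end{align}
where $r$ and $\hat r$ have mean zero and $\E\|r\|^2,\E\|\hat r\|^2\leq\ell/N^2$. We have the Markov chain $G^{(i)}\leftrightarrow G\leftrightarrow\hat G\leftrightarrow\hat G^{(i)}$, and $\E[\hat GG^{\mathsf T}]$ is $\gamma$ times the identity. By the Cauchy--Schwarz inequality,
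\begin{align}
\E\big[\langle\xi^{(i)},\zeta^{(i)}\rangle\,\big|\,W^{(i)}=w\big]\geq\langle\E f_w,\E g_w\rangle+\frac\gamma N\|A_w^{\mathsf T}\hat A_w\|_*-\frac{3\ell}{N^{3/2}}.
\end{align}
The first term on the right is the value attained by the blanked chain. By \eqref{eq:bilinear}, \eqref{eq:nuclear}, and \eqref{eq:tau}, the distortion is at most
\begin{align}
D+o(1)+\frac1N\left[\frac{2|\cS|K'\theta}{R}-(|\cS|-1)\Big(\frac{c_0\gamma}2-\frac3{\sqrt N}\Big)\right].
\end{align}
By \eqref{eq:ratio}, we can choose first $z$ and then $N$ so that the bracket is negative. Letting $n\to\infty$ and applying Proposition~\ref{prop:hybrid} gives $\Djoint(P)<D$, a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:criteria}}

\begin{proof}
In each case, for the ``only if'' direction it suffices by Theorem~\ref{thm:general} to show that an optimal separate system is generative when the stated condition fails.

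(a) If $R'\geq H(S)$, the second rate constraint in $F(R,R',P)$ is void, so $\Dsep=D_\infty=\Djoint$. If $R'<H(S)$, then $H(\hat S^n|M,U)\geq n(H(S)-R')-o(n)$.

(b) The ``if'' direction follows from Proposition~\ref{prop:F}. Suppose that $\Dsep(P)>D_\infty(P)$ and that an optimal system is not generative. Let $W=(M,U)$ and apply $\epsilon$-resampling to the output. The distortion rises by at most $\epsilon$. By data processing, neither term on the left side of
\begin{align}
I(\hat S^n;W)+\KL(P_{\hat S^n}\|P_{S^n})=-H(\hat S^n|W)-\sum_t\E\log P_S(\hat S_t)
\end{align}
increases. The cross-entropy on the right rises by at most $n\epsilon\log|\cS|$. The conditional entropy was $o(n)$, and after resampling it is at least the entropy of the new output given the old one. Applying \eqref{eq:noise} to point masses, we find that the left side falls by at least $2nx_\epsilon-o(n)$, where
\begin{align}
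2x_\epsilon=\epsilon\big(p_{\min}\log(1/2\epsilon)-2\log|\cS|\big).
\end{align}
Along a subsequence, one of its two terms falls by at least $nx_\epsilon-o(n)$. So for each small $\epsilon$, one of $F(R,R'-x_\epsilon,P)$ and $F(R,R',P-x_\epsilon)$ is defined and is at most $\Dsep(P)+\epsilon$.

On the other hand, $F(R,\infty,P)=D_\infty(P)<\Dsep(P)$. For $P'\geq\log(1/p_{\min})$ the perception constraint is void, so also $F(R,R',P')=\Dsh(R)\leq D_\infty(P)<\Dsep(P)$. Thus \eqref{eq:slope} applies in both the second and the third argument of $F$. This is a contradiction, since $x_\epsilon/\epsilon\to\infty$.

(c) Here the perception of a code never exceeds its distortion. If $P\geq\Dsh(R)$, ordinary rate-distortion codes give $\Dsep(P)=\Dsh(R)\leq\Djoint(P)$. Conversely, the optimal coupling shows that each code has perception at least $\Dsh(H(\hat S^n)/n)$. A system that is not generative has $H(\hat S^n)\leq nR+o(n)$, which forces $P\geq\Dsh(R)$.
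\end{proof}

\subsection{Proof of Theorem~\ref{thm:realism}}

On an erasure channel an altered symbol may be recognized with certainty. The rate loss in \eqref{eq:price} is then of order $\theta\log(1/\theta)$, which outweighs the gain. We shall recover this loss by choosing a rare event that, when revealed, is itself an optimal description of the source.

\begin{proof}
If $R'\geq H(S)$, then $\Dsep=D_\infty=\Djoint$ as before. Suppose that the channel is essentially noiseless, with $r$ distinguished rows, so that $C=\log r$. Given the index of the support that contains $Y$, the output $Y$ is independent of $X$. The encoder of a joint code can therefore simulate the channel and send these $m$ indices, from which the decoder regenerates $Y^m$. This is a source code of rate at most $R$ with the same performance.

For the converse, assume that $R'<H(S)$, that the channel is not essentially noiseless, and that $\Djoint=\Dsep$.

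\emph{Step 1: Choice of two inputs.}
Let $P^*$ achieve capacity. There are inputs $x_0,x_1$ with $P^*(x_0)>0$ such that $\omega_{x_1}/\omega_{x_0}$ is not constant on the support $\mathcal Y_0$ of $\omega_{x_0}$. Otherwise, any two rows used by $P^*$ would be equal or have disjoint supports. These supports cover every possible output, since each row has divergence at most $C$ from the optimal output law. Every row would then be a mixture of the rows used by $P^*$, and the channel would be essentially noiseless.

Let $\rho=1-\omega_{x_1}(\mathcal Y_0)$, and let $y^*$ maximize $\omega_{x_1}/\omega_{x_0}$ on $\mathcal Y_0$. For $y\in\mathcal Y_0$, put $\psi(y)=\ind\{y=y^*\}-\omega_{x_0}(y^*)$. Then
\begin{align}
\sum_{y\in\mathcal Y_0}\omega_{x_0}(y)\psi(y)=0,\qquad
\gamma\triangleq\sum_{y\in\mathcal Y_0}\omega_{x_1}(y)\psi(y)=\omega_{x_1}(y^*)-(1-\rho)\omega_{x_0}(y^*)\in(0,1].\label{eq:psi}
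\end{align}

\emph{Step 2: Building codes from cells.}
A \emph{cell} of length $k\geq2/(\kappa P^*(x_0))$ is a Markov chain $\tilde S^k\leftrightarrow B\leftrightarrow Y\leftrightarrow\hat S^k$, where $\tilde S^k$ has an arbitrary law on $\cS^k$, $B\in\{0,1\}$, and $Y\sim\omega_{x_B}$ given $B$. Its \emph{price} is $\mathsf c=I(B;Y)+K\Pr\{B=1\}$, with $K$ as in \eqref{eq:move}. Its \emph{profile} is $(p,q,h_1,h_2,D)$, where $p$ and $q$ are the average one-letter marginals of $\tilde S^k$ and $\hat S^k$, $D$ is their distortion, and
\begin{align}
h_1=\frac{H(\tilde S^k)-\mathsf c}k,\qquad h_2=\frac{H(\hat S^k)-\mathsf c}k.
\end{align}
Let $\mathcal K$ be the convex hull of all profiles. We claim that
\begin{align}
(P_S,P_S,h_1,h_2,D)\in\mathcal K,\quad h_1>H(S)-R,\quad h_2>H(S)-R'\quad\Longrightarrow\quad\Djoint\leq D.\label{eq:cells}
\end{align}

Write the point as a finite convex combination of profiles, with weights $\lambda_i$ and lengths $k_i$. For large $n$, concatenate $\lfloor\lambda_in/k_i\rfloor$ independent copies of cell $i$, and fill the remaining $O(1)$ positions with a fixed letter. Take a channel input word of length $m=\lfloor\kappa n\rfloor$ and type $P^*+O(1/m)$. For each cell, replace a different occurrence of $x_0$ in this word by $x_B$; the lower bound on the cell lengths leaves enough occurrences. Apply one uniformly random permutation to the source and reconstruction positions, and an independent one to the channel positions. Let $Z$ be the pair of permutations.

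Let $\bar X$ have the average input law, with output $\bar Y$. The sequence $Y^m$ is uniform on each type class and its type concentrates, so $H(Y^m)\geq mH(\bar Y)-o(n)$. Also $H(Y^m|Z)=mH(\bar Y|\bar X)+\sum I(B;Y)$, where the sums here and below run over the cells. By \eqref{eq:move},
\begin{align}
I(Z;Y^m)\geq nR-\sum\mathsf c-o(n).
\end{align}
Moreover, $I(\tilde S^n;Z)\leq nH(S)-\sum H(\tilde S^k)+o(n)$, and likewise for $\hat S^n$. The two inequalities in \eqref{eq:hybrid} therefore hold for large $n$.

Both $\tilde S^n$ and $\hat S^n$ are exchangeable, with types converging in probability to $P_S$. Such a sequence can be coupled to an i.i.d.\ $P_S$ sequence at expected Hamming distance $o(n)$: draw the two types, align two words of those types as well as possible, and permute both by the same uniform permutation. Attach one such coupling before $\tilde S^n$ and one after $\hat S^n$. This preserves the required factorization, does not increase the mutual informations with $Z$, and changes the distortion by $o(1)$. Proposition~\ref{prop:hybrid} now gives \eqref{eq:cells}.

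\emph{Step 3: An inequality satisfied by every cell.}
Under perfect realism, $F(r_1,r_2)$ is attained by a chain of length one \cite{saldi,wagner}. That is, it is the minimum of $\E\delta(S,\hat S)$ over chains $S\leftrightarrow W\leftrightarrow\hat S$ with both marginals $P_S$, $I(S;W)\leq r_1$, and $I(\hat S;W)\leq r_2$. Write $p_w$ and $q_w$ for the conditional laws of $S$ and $\hat S$ given $W=w$.

Write $\delta(p,q)=\sum_{a,b}p(a)q(b)\delta(a,b)$. A cell with $B=0$ and independent i.i.d.\ sequences has profile $(p,q,H(p),H(q),\delta(p,q))$. Mixing such cells shows that $(P_S,P_S,H(S|W),H(\hat S|W),\E\delta(S,\hat S))\in\mathcal K$ for each chain as above. Define the convex function
\begin{align}
\Theta(p,q,s_1,s_2)=\inf\{D:(p,q,h_1,h_2,D)\in\mathcal K,\ h_1\geq s_1,\ h_2\geq s_2\}.
\end{align}
Because $R>0$ and $P_S$ has full support, the same cells show that $\Theta$ is finite in a neighborhood of the point $(P_S,P_S,H(S)-R,H(S)-R')$. It is thus continuous and has a subgradient at that point. Its value there is at most $\Dsep$, and at least $\Djoint$ by \eqref{eq:cells} and continuity. So the value is $\Dsep$.

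The subgradient provides $\alpha,\beta\geq0$ and functions $u,v$ on $\cS$ with the following property. Put $\tilde\delta(a,b)=\delta(a,b)+u(a)+v(b)$, extended additively to words and bilinearly to measures. Then every cell satisfies
\begin{align}
\E\tilde\delta(\tilde S^k,\hat S^k)-\alpha H(\tilde S^k)-\beta H(\hat S^k)+(\alpha+\beta)\mathsf c\geq0,\label{eq:dual}
\end{align}
where a constant has been absorbed in $u$ so that $\Dsep+\E[u(S)+v(S)]=\alpha(H(S)-R)+\beta(H(S)-R')$. In particular,
\begin{align}
\Psi(p,q)\triangleq\tilde\delta(p,q)-\alpha H(p)-\beta H(q)\geq0\qquad\text{for all }p,q.
\end{align}
For every chain of length one with both marginals $P_S$, it follows that
\begin{align}
0\leq\E\Psi(p_W,q_W)=\E\delta(S,\hat S)-\Dsep+\alpha\big(I(S;W)-R\big)+\beta\big(I(\hat S;W)-R'\big).\label{eq:chain}
\end{align}

\emph{Step 4: The structure of an optimal chain.}
The numbers $\Dsep$ and $D_\infty$ depend on the channel only through $R$. Corollary~\ref{cor:criteria}(a), applied to a binary symmetric channel with a suitable mismatch factor, thus gives $D_\infty<\Dsep$. If $\beta=0$, then \eqref{eq:chain} would give $F(R,\infty)\geq\Dsep$. If $\alpha=0$, it would give $F(\infty,R')\geq\Dsep$. Both are impossible by \eqref{eq:swap}. Hence $\alpha,\beta>0$.

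Take a chain attaining $F(R,R')$. By \eqref{eq:chain}, $\Psi(p_w,q_w)=0$ for every $w$ of positive probability, and $I(S;W)=R>0$. So there are two values of $W$, say $0$ and $1$, with $p_0\neq p_1$. Since $p_w$ minimizes $\Psi(\cdot,q_w)$ and $q_w$ minimizes $\Psi(p_w,\cdot)$, the Gibbs variational principle shows that they have full support and that
\begin{align}
\Psi(p,q_w)=\alpha\,\KL(p\|p_w),\qquad\Psi(p_w,q)=\beta\,\KL(q\|q_w)\qquad\text{for all }p,q.\label{eq:gibbs}
\end{align}
Let $\Delta=\KL(p_0\|p_1)+\KL(p_1\|p_0)$, and define $\hat\Delta$ likewise from $q_0,q_1$. Evaluating $\Psi(p_0,q_1)+\Psi(p_1,q_0)$ in the two ways offered by \eqref{eq:gibbs} gives
\begin{align}
\alpha\Delta=\beta\hat\Delta>0.\label{eq:balance}
\end{align}
We may assume that
\begin{align}
\hat\Delta\geq\Delta.\label{eq:order}
\end{align}
This is the only use of the symmetry of $\delta$. Exchange $S$ and $\hat S$ in the optimal chain, which preserves its distortion. If $R_c>0$, then \eqref{eq:chain} for the exchanged chain gives $(\alpha-\beta)R_c\geq0$, and \eqref{eq:order} follows from \eqref{eq:balance}. If $R_c=0$, the exchanged chain is also optimal, and we use it instead if necessary.

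\emph{Step 5: A cell that violates \eqref{eq:dual}.}
All asymptotics now refer to $k\to\infty$. On $\cS^{2k}$, let
\begin{align}
\mu_0=p_0^{\otimes k}\otimes p_1^{\otimes k},\quad
\mu_1=p_1^{\otimes k}\otimes p_0^{\otimes k},\quad
\nu_0=q_0^{\otimes k}\otimes q_1^{\otimes k},\quad
\nu_1=q_1^{\otimes k}\otimes q_0^{\otimes k}.
\end{align}
Fix types within $O(1/k)$ of $p_1$ and $p_0$. Let $T$ be the set of words whose first and second halves have these types, respectively. Define $\hat T$ in the same way from $q_1$ and $q_0$. Let $\mu_T$ and $\nu_{\hat T}$ be the uniform laws on these sets, and put $\theta=\mu_0(T)$ and $\hat\theta=\nu_0(\hat T)$. By the method of types,
\begin{align}
\log(1/\theta)=k\Delta+O(\log k),\qquad\log(1/\hat\theta)=k\hat\Delta+O(\log k).\label{eq:types}
\end{align}
The function $\Lambda=\log(\nu_1/\nu_0)$ equals $k\hat\Delta+O(1)$ on $\hat T$. Under $\nu_0$ it is a sum of $k$ i.i.d.\ nonconstant terms, with total mean $-k\hat\Delta$. Put $\chi=\ind\{\Lambda>-k\hat\Delta\}-\nu_0\{\Lambda>-k\hat\Delta\}$. By the central limit theorem there is $c_1>0$ such that, for large $k$,
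\begin{align}
\E_{\nu_0}[\chi\Lambda]=\E_{\nu_0}(\Lambda+k\hat\Delta)^+\geq c_1\sqrt k.\label{eq:clt}
\end{align}

Define a cell of length $2k$ as follows. Let $\tilde S^{2k}\sim\mu_0$ and $B=\ind\{\tilde S^{2k}\in T\}$. If $Y\notin\mathcal Y_0$, draw $\hat S^{2k}$ from $\nu_{\hat T}$. If $Y\in\mathcal Y_0$, draw it from the law $(1+\psi(Y)\chi)\nu_0$. By \eqref{eq:psi}, the joint law of the two words is
\begin{align}
\mu_0\otimes\nu_0+\theta\,\mu_T\otimes\sigma,\qquad\sigma\triangleq\gamma\chi\nu_0+\rho(\nu_{\hat T}-\nu_0).
\end{align}
The signed measure $\sigma$ has total mass zero and total variation at most $3$. The output law is $\nu=\nu_0+\theta\sigma$.

The one-letter marginals of $\mu_T$ and $\mu_1$ differ by $O(1/k)$, so $\tilde\delta(\mu_T,\sigma)=\tilde\delta(\mu_1,\sigma)+O(1)$. By \eqref{eq:gibbs} applied to point masses, $\tilde\delta(\mu_1,\hat s)+\beta\log\nu_1(\hat s)$ does not depend on the word $\hat s$. Writing $\sigma(f)$ for the integral of $f$ against $\sigma$, we obtain
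\begin{align}
\E\tilde\delta(\tilde S^{2k},\hat S^{2k})&=\alpha H(\mu_0)+\beta H(\nu_0)-\beta\theta\,\sigma(\log\nu_1)+O(\theta),\\
H(\nu)&=H(\nu_0)-\theta\,\sigma(\log\nu_0)-\KL(\nu\|\nu_0).
\end{align}
The left side of \eqref{eq:dual} therefore equals
\begin{align}
-\beta\theta\,\sigma(\Lambda)+\beta\,\KL(\nu\|\nu_0)+(\alpha+\beta)\mathsf c+O(\theta).\label{eq:three}
\end{align}
We bound the three terms in turn. By \eqref{eq:clt},
\begin{align}
\sigma(\Lambda)\geq\gamma c_1\sqrt k+2\rho k\hat\Delta-O(1).
\end{align}
Next, $\nu/\nu_0\leq(1+\theta)(1+\ind_{\hat T}\,\theta/\hat\theta)$ and $\nu(\hat T)\leq2\hat\theta+\rho\theta$. By \eqref{eq:types} and \eqref{eq:order},
\begin{align}
\KL(\nu\|\nu_0)\leq\theta+(2\hat\theta+\rho\theta)\log(1+\theta/\hat\theta)\leq\rho\theta k(\hat\Delta-\Delta)+O(\theta\log k).
\end{align}
Finally, the law of $Y$ is at least $(1-\theta)\omega_{x_0}$ on $\mathcal Y_0$ and equals $\theta\omega_{x_1}$ elsewhere. Hence $I(B;Y)\leq\rho\theta\log(1/\theta)+O(\theta)$, and
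\begin{align}
\mathsf c\leq\rho\theta k\Delta+O(\theta\log k).
\end{align}
Thus \eqref{eq:three} is at most
\begin{align}
\theta\Big[\rho k(\alpha\Delta-\beta\hat\Delta)-\beta\gamma c_1\sqrt k+O(\log k)\Big].
\end{align}
The term of order $k$ vanishes by \eqref{eq:balance}. The expression is therefore negative for large $k$, contradicting \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}
Let $H_b$ be the binary entropy function. For $0<r<H(S)$, it is known \cite[Example 1]{chen}, \cite[Section IV]{qu} that
\begin{align}
\phi(r)\triangleq F(r,r)=2q(1-q),\qquad\text{where }H_b(q)=H(S)-r,\quad0<q<1/2.
\end{align}
This is attained by $S=W\oplus E$ and $\hat S=W\oplus\hat E$, where $W,E,\hat E$ are independent and $E,\hat E$ are Bernoulli$(q)$. Let $q_0$ correspond to $R_0=\kappa\log2$, and write $\KL(a\|b)$ for the binary divergence. Then $|\phi'(R_0)|=2(1-2q_0)/\log\frac{1-q_0}{q_0}$, so
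\begin{align}
|\phi'(R_0)|\,\KL(1-q_0\|q_0)=2(1-2q_0)^2.\label{eq:phi}
\end{align}
In any joint code, $S^n\leftrightarrow X^m\leftrightarrow\hat S^n$ is a chain with $H(X^m)\leq nR_0$. Since $R=R_0-\kappa H_b(p)$, we get
\begin{align}
\Dsep-\Djoint\leq\phi(R)-\phi(R_0)=O(p\log(1/p)).
\end{align}

For the lower bound, fix $a\in(1-q_0,1)$ and set
\begin{align}
1+\eta=\frac{\KL(a\|q_0)}{\KL(1-q_0\|q_0)},\qquad\theta=p^{1+\eta},\qquad k=\left\lceil\frac{\log(1/p)}{\KL(1-q_0\|q_0)}\right\rceil.
\end{align}
Use the decomposition $S^n=W^n\oplus E^n$ at rate $r=R-\theta\log(1/p)/k$, so that $q\to q_0$ as $p\to0$. Split the positions into $n/k$ blocks of length $k$. Let $B_j$ indicate that the weight of $E^n$ on block $j$ lies in its upper tail of probability exactly $\theta$, with ties broken at random. Let $V^m$ be uniform and independent of these variables, where $m=\lfloor\kappa n\rfloor$. Send $X_j=V_j\oplus B_j$ for $j\leq n/k$ and $X_j=V_j$ otherwise, and put $Z=(W^n,V^m)$.

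The bits $\hat B_j=Y_j\oplus V_j$, $j\leq n/k$, are independent of $Z$ and i.i.d.\ with mean $\hat\theta=p+\theta(1-2p)$. On block $j$, draw $\hat E^n$ from the i.i.d.\ Bernoulli$(q)$ law, conditioned on the indicator of its upper weight tail of probability $\hat\theta$ being equal to $\hat B_j$. Output $\hat S^n=W^n\oplus\hat E^n$. Perfect realism holds, and $I(S^n;Z)=I(\hat S^n;Z)=nr$. Moreover,
\begin{align}
I(Z;Y^m)=mC-\frac nk\big(H_b(\hat\theta)-H_b(p)\big),\qquad H_b(\hat\theta)-H_b(p)<\theta\log(1/p),
\end{align}
where the inequality follows from concavity. So Proposition~\ref{prop:hybrid} applies for large $n$.

By the usual exponential estimates for binomial tails, the normalized weight of a block of $E^n$ given $B_j=1$ tends to $a$ in probability as $p\to0$. That of $\hat E^n$ given $\hat B_j=1$ tends to $1-q_0$. Given the complementary events, both tend to $q_0$. For $t$ in block $j$ we have the Markov chain $E_t\leftrightarrow B_j\leftrightarrow\hat B_j\leftrightarrow\hat E_t$, and $\operatorname{Cov}(B_j,\hat B_j)=\theta(1-\theta)(1-2p)$. Therefore
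\begin{align}
\operatorname{Cov}(E_t,\hat E_t)=\theta\big[(a-q_0)(1-2q_0)+o(1)\big].
\end{align}
The distortion is $\phi(r)-2\operatorname{Cov}(E_t,\hat E_t)$, and \eqref{eq:phi} gives $\phi(r)=\Dsep+\theta[2(1-2q_0)^2+o(1)]$. Hence
\begin{align}
\Dsep-\Djoint\geq2p^{1+\eta}\big[(1-2q_0)(a-1+q_0)+o(1)\big].
\end{align}
The bracket has a positive limit, and $\eta\to0$ as $a\downarrow1-q_0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For finite alphabets, perfect realism, and a symmetric distortion measure vanishing exactly on the diagonal, we have determined when separation is optimal. Unless the channel is essentially noiseless, common randomness of rate $(H(S)-\kappa C)^+$ is necessary as well as sufficient. For general sub-decomposable perception measures and channels satisfying Assumption~\ref{as:dominated}, a separate system can be optimal only if its decoder is asymptotically deterministic. We have not characterized the joint coding region itself. For erasure-type channels, the cases of asymmetric distortion and of imperfect realism also remain open.

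\appendices
\section{Proofs of Propositions~\ref{prop:hybrid} and~\ref{prop:F}}

We use the soft covering lemma \cite{cuff}. It states that if $\lceil e^{br}\rceil$ words are drawn independently from $P_Z^{\otimes b}$ with $r>I(Z;V)$, and a uniformly chosen one is passed through $P_{V|Z}^{\otimes b}$, then the expected total variation distance between the output law and $P_V^{\otimes b}$ vanishes as $b\to\infty$. The argument follows \cite{qu} and uses the likelihood encoder \cite{song}.

\begin{proof}[Proof of Proposition~\ref{prop:hybrid}]
Treat the blocks as single letters $S,X,Y,\hat S$. Choose $r$ with
\begin{align}
\max\{I(S;Z),\,I(\hat S;Z)-nR_c\}<r<I(Z;Y).
\end{align}
Let $M$ and $U$ be independent and uniform on sets of sizes $\lceil e^{br}\rceil$ and $\lfloor e^{bnR_c}\rfloor$. Draw an independent codeword from $P_Z^{\otimes b}$ for each value of $(M,U)$. In an ideal system, $(S^b,X^b,Y^b,\hat S^b)$ is generated from the selected codeword through $P_{S,X,Y,\hat S|Z}^{\otimes b}$.

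Averaged over the codebook, the ideal system has exactly the desired distortion. Three further quantities vanish in expectation. Two of them, by soft covering, are the total variation distances of the law of $(U,S^b)$ from $P_U\otimes P_S^{\otimes b}$ and of the law of $\hat S^b$ from $P_{\hat S}^{\otimes b}$. The third, by the random coding theorem, is the error probability in decoding $M$ from $(Y^b,U)$. Since the distortion is bounded, we can fix codebooks for which these quantities vanish and the distortion exceeds the desired value by at most $o(1)$.

The actual encoder samples $(M,X^b)$ from its ideal conditional law given $(S^b,U)$, acting arbitrarily where this is undefined. The actual decoder generates $\hat S^b$ from $Y^b$ and the decoded codeword. The two systems differ by $o(1)$ in total variation. The decoder finally passes its output through a maximal coupling with $P_{\hat S}^{\otimes b}$. This changes the distortion by $o(1)$ and makes the output law exactly $P_{\hat S}^{\otimes b}$. Sub-decomposability then gives the bound on the perception.
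\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
A joint code satisfies $I(S^n;\hat S^n)\leq I(X^m;Y^m|U)\leq nR$, so $D_\infty\leq\Djoint$. For a source code, $W=(M,U)$ gives a chain with $I(S^n;W)\leq H(M|U)$ and $I(\hat S^n;W)\leq H(M|U)+nR_c$. Hence $\Dsep(P)\geq F(R,R',P)$.

Conversely, take chains approaching the tuple $(R,R',F(R,R',P),P)$. Blanking with $\tau\to0$ sufficiently slowly makes their rates strictly smaller than $R$ and $R'$. After concatenating enough copies, Proposition~\ref{prop:hybrid} applies with $m=\lfloor\kappa n\rfloor$ and $Z=(W,X^m)$, where $X^m$ is independent of the chain and i.i.d.\ capacity-achieving. This gives $\Djoint(P)\leq F(R,R',P)$. The same construction with $Z=W$ and $r<nR$, and with $M$ delivered as the message, gives $\Dsep(P)\leq F(R,R',P)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.

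\bibitem{blau}
Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019, pp.~675--685.

\bibitem{saldi}
N.~Saldi, T.~Linder, and S.~Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, pp.~4984--4998, 2015.

\bibitem{wagner}
A.~B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147.

\bibitem{chen}
J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, pp.~664--673, 2022.

\bibitem{overview}
J.~Chen and A.~Khisti, ``An overview of rate-distortion-perception theory,'' arXiv:2609.15580.

\bibitem{hamdi}
Y.~Hamdi and D.~G\"und\"uz, ``Lossy compression, realism, and coordination,'' arXiv:2608.12222.

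\bibitem{tcn}
C.~Tian, J.~Chen, and K.~Narayanan, ``Source-channel separation theorems for distortion perception coding,'' arXiv:2501.17706.

\bibitem{ahlgren}
G.~{\AA}hlgren and O.~G\"unl\"u, ``Secure rate-distortion-perception: A randomized distributed function computation (RDFC) approach for realism,'' arXiv:2604.20245.

\bibitem{qu}
X.~Qu, R.~Li, J.~Chen, L.~Yu, and X.~Wang, ``Channel-aware optimal transport: A theoretical framework for generative communication,'' arXiv:2412.19025.

\bibitem{minero}
P.~Minero, S.~H. Lim, and Y.-H. Kim, ``Hybrid coding: An interface for joint source-channel coding and network communication,'' arXiv:1306.0530.

\bibitem{verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.

\bibitem{no}
A.~No and T.~Weissman, ``Rateless lossy compression via the extremes,'' arXiv:1406.6730.

\bibitem{hadar}
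U.~Hadar and O.~Shayevitz, ``Distributed estimation of Gaussian correlations,'' arXiv:1805.12472.

\bibitem{witsenhausen}
H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.

\bibitem{cervia}
G.~Cervia, L.~Luzzi, M.~Le~Treust, and M.~R. Bloch, ``Strong coordination of signals and actions over noisy channels with two-sided state information,'' arXiv:1801.10543.

\bibitem{obead}
S.~A. Obead, B.~N. Vellambi, and J.~Kliewer, ``Strong coordination over noisy channels: Is separation sufficient?'' arXiv:1704.08771.

\bibitem{rosenblatt}
M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, no.~3, pp.~470--472, 1952.

\bibitem{cuff}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.

\bibitem{song}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1836--1849, 2016.

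\end{thebibliography}
\end{document}
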